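# Warm-Start Mixing of Non-Preconditioned Hamiltonian Monte Carlo: A Square-Root Barrier for the Cayley Splitting, and None for the Jittered Exact Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Metropolis-adjusted Hamiltonian Monte Carlo without preconditioning for a diffusion bridge discretized on $n$ grid cells. The path potential is bounded below and is a quadratic plus a function with three bounded derivatives; it need not be convex. Cost is the number of integrator steps needed to mix in total variation from a warm start. With the Cayley splitting, the cost is at least of order $n^{1/2}$ for every state-independent choice of trajectory lengths and of step sizes $h\le2$ within a factor two of each other. This order is attained. With the exact splitting and bounded durations, a constant step size costs at least order $n$. However, jittering the step size by any fixed percentage makes the cost of the exact splitting bounded as $n\to\infty$, despite its resonance instabilities.

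## 1. Introduction

This paper is about sampling the measure on paths $u:[0,S]\to\mathbb R^d$, $u(0)=u(S)=0$, with formal density
$$
\exp\Big(-\int_0^S\Big[\tfrac12|\partial_su(s)|^2+G\big(u(s)+\psi(s)\big)\Big]ds\Big), \tag{1}
$$
where

- $S>0$ is the length of the path;
- $\psi$ is the straight line between two given endpoints;
- $G:\mathbb R^d\to\mathbb R$ is the path potential.

For $G=\frac12|\nabla V|^2-\frac12\Delta V$, the path $u+\psi$ is a bridge of the diffusion $dX=-\nabla V(X)\,ds+dW$ [4]. Hamiltonian Monte Carlo (HMC) without preconditioning proposes moves by integrating
$$
\partial_t^2u=\partial_s^2u-\nabla G(u+\psi) \tag{2}
$$
from a white-noise velocity, using a spatial step $\Delta s$ and a time step $\Delta t$.

Bou-Rabee [5] compared two splitting methods for (2). The *exact splitting* solves the linear wave equation exactly, and he showed that it has resonance instabilities. The *Cayley splitting* replaces the exponential by a Cayley transform, which removes them. For a linear model he proved that the acceptance probability of Cayley-based HMC tends to one when $\Delta t=\Delta s^{1/4}$ [5, §3.9]. He concluded that the Cayley splitting should be used in place of the exact one.

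The acceptance probability does not determine how fast a chain mixes. The Cayley map avoids resonance by letting its eigenvalues accumulate at $-1$, so a high mode changes sign at each step while its amplitude barely moves. We show that the exponent governing mixing is therefore $1/2$ rather than $1/4$. We also show that the exact splitting has no such barrier once its step size is jittered, a standard device due to Mackenzie [16]; see also [11, 17].

The closest earlier results concern Gaussian targets. For harmonic ring polymers, Korol, Bou-Rabee and Miller [14] found that the exact splitting loses ergodicity at resonant step sizes. Rosa-Raíces, Sun, Bou-Rabee and Miller [20] observed slow high modes in the Cayley scheme, and studied other unadjusted schemes with dimension-free rates in the harmonic case. A similar balance between low and high modes governs the implicit midpoint Langevin algorithm [13]. Casas, Sanz-Serna and Shaw [8] showed that the exact splitting has a stability limit like that of Verlet unless it is preconditioned.

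For non-Gaussian targets, mesh-independent rates are known for preconditioned Crank–Nicolson [12], for preconditioned HMC with the exact flow [7, 10], and for randomized HMC with the exact flow [15]. The bound of [6] for Metropolis-adjusted randomized HMC grows with the square root of the condition number, which here is of order $\Delta s^{-1}$. We know of no earlier mesh-independent mixing bound for a discretized, non-preconditioned HMC algorithm on a non-Gaussian bridge.

## 2. Main Results

Let $\Delta s=S/n$ and $s_i=i\Delta s$. Equip $\mathcal H=(\mathbb R^d)^{n-1}$ with the inner product $\langle u,v\rangle=\Delta s\sum_iu_i\cdot v_i$. Norms, gradients and standard normal vectors all refer to this inner product.

Let $L$ be the central difference Laplacian with Dirichlet conditions, and set $\Omega=(-L)^{1/2}$. Its eigenfunctions are $e_k(s_i)=\sqrt{2/S}\sin(k\pi s_i/S)$, with eigenvalues
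$$
\omega_k=\frac2{\Delta s}\sin\frac{k\pi}{2n}\in\Big[\frac{2k}S,\frac{\pi k}S\Big],\qquad1\le k\le n-1 .
$$
We write $\hat v_k\in\mathbb R^d$ for the $k$th coefficient of $v$. An operator is *diagonal* if it multiplies each $\hat v_k$ by a scalar.

We identify $u$ with $q=\Omega u$, and put
$$
\Phi(u)=\Delta s\sum_iG(u_i+\psi(s_i)),\qquad H(q,p)=\tfrac12\|q\|^2+\tfrac12\|p\|^2+\Phi(u).
$$
Let $\mu$ be the discrete Brownian bridge, under which $q$ is standard normal. The target is $\nu\propto e^{-\Phi}\mu$.

**Assumption 2.1** (in force throughout). *$G$ is bounded below, and $G(x)=\frac\kappa2|x|^2+G_0(x)$, where $\kappa\ge0$ and $G_0\in C^3$ has bounded derivatives of orders one, two and three.*

This covers the linear model of [5] and non-convex potentials with any number of wells. It excludes superquadratic growth.

A splitting step of size $h$ applies (B), then (A), then (B), where
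$$
\text{(B)}\quad p\mapsto p-\tfrac h2\nabla\Phi(u),\qquad\quad
\text{(A)}\quad\begin{bmatrix}\hat q_k\\ \hat p_k\end{bmatrix}\mapsto
\begin{bmatrix}\cos\theta_k&\sin\theta_k\\-\sin\theta_k&\cos\theta_k\end{bmatrix}
\begin{bmatrix}\hat q_k\\ \hat p_k\end{bmatrix}.
$$
The exact splitting has $\theta_k=h\omega_k$. The Cayley splitting has $\theta_k=2\arctan(h\omega_k/2)$, so that
$$
\sin\theta_k=h\,\partial_h\theta_k=\frac{h\omega_k}{1+h^2\omega_k^2/4}\le\min\Big(h\omega_k,\frac4{h\omega_k}\Big). \tag{3}
$$

A *tuning* is a probability law $\tau$ for the step size $h>0$ and the number of steps $m\ge1$.

**Algorithm 2.1** (HMC with tuning $\tau$). From the state $q$:

- **(Step 1)** Draw $(h,m)\sim\tau$ and, independently, a standard normal $p$.
- **(Step 2)** Apply $m$ splitting steps of size $h$ to $(q,p)$, obtaining $(q',p')$.
- **(Step 3)** Move to $q'$ with probability $\alpha=1\wedge e^{-\Delta H}$, where $\Delta H=H(q',p')-H(q,p)$. Otherwise stay at $q$.

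Both splittings are reversible and preserve volume, so the transition kernel $P$ is $\nu$-reversible. With $\lambda$ ranging over probability measures, define
$$
t_{\rm mix}(\varepsilon,M)=\min\Big\{t:\sup_{\lambda\le M\nu}\|\lambda P^t-\nu\|_{\rm TV}\le\varepsilon\Big\},\qquad
\mathrm{cost}=\mathrm E(m)\,t_{\rm mix}(\tfrac14,2).
$$

Given $T>0$, $0<\delta\le\frac12$ and $0<\Delta t\le T$, we single out two types of tuning.

- **(R) Random duration.** Here $h=\Delta t$, and $m$ is uniform on $\{1,\dots,m_*\}$ with $m_*=\lfloor T/\Delta t\rfloor$.
- **(J) Jittered step.** Here $h$ is uniform on $[(1-\delta)\Delta t,\Delta t]$, and $m$ is independent of $h$ with $T/2\le m\Delta t\le T$. For example, $m=m_*$.

Under Assumption 2.1, we prove the following.

1. **Barrier for the Cayley splitting.** Every tuning with $\Delta t/2\le h\le\Delta t\le2$ costs at least order $n^{1/2}$. The choice $\Delta t=\Delta s^{1/4}$ at fixed duration costs at least order $n^{5/4}$. See Theorem 3.3.
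2. **Sharpness.** With tuning (R) or (J), Cayley-based HMC mixes in a bounded number of iterations if and only if $\Delta t=O(\Delta s^{1/2})$. The barrier is attained at $\Delta t=\Delta s^{1/2}$. See Theorems 3.3 and 4.1.
3. **Mesh independence of the exact splitting.** With tuning (J), the exact splitting mixes in a bounded number of iterations, with no smallness condition on $\Delta t$ or $T$. See Theorem 4.1. With a constant step and bounded durations it costs at least order $n$. See Proposition 3.4.

For fixed $T$ and $\delta$, the cost minimized over $\Delta t$ is thus as follows.

| | constant step (R) | jittered step (J) |
|---|---|---|
| Cayley splitting | $\asymp n^{1/2}$ | $\asymp n^{1/2}$ |
| exact splitting | $\gtrsim n$ | $\asymp1$ |

An exact step takes $O(n\log n)$ operations by the fast sine transform, and a Cayley step takes order $n$. The last column therefore compares $O(n\log n)$ operations with order $n^{3/2}$.

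**Organization of Paper.** The lower bounds are proved in §3 and the upper bounds in §4. We discuss their scope in §5.

## 3. Lower Bounds from Slow Modes

### 3.1 Preliminaries

Positive constants $c,C$ may depend on $G,\psi,S,d$, and on $T,\delta,K$ where these appear. They never depend on $n$ or $\Delta t$. The Hilbert–Schmidt norm is written $\|\cdot\|_{\rm HS}$.

By Assumption 2.1, $\nabla\Phi(u)=\kappa u+f(u)$ with $f(u)=\kappa\psi+\nabla G_0(u+\psi)$, and
$$
\|f(u)\|\le C,\qquad\|\nabla^2\Phi(u)\|\le C,\qquad-C\le\Phi(u)\le C(1+\|u\|^2).
$$
Also $\|\Omega^{-1}\|_{\rm HS}+\|\Omega^{-3/4}\|_{\rm HS}\le C$, so $\mathrm E_\mu\|u\|^2\le C$. Jensen's inequality bounds the normalizing constant of $\nu$ from below, and we obtain
$$
c\,e^{-C\|u\|^2}\le\frac{d\nu}{d\mu}\le C. \tag{4}
$$

The first lemma turns one slowly moving amplitude into a bound on the mixing time.

**Lemma 3.1.** *Let $q\sim\mu$, and let $q'$ be the proposal in Algorithm 2.1. If $\mathrm E\big[(|\hat q'_k|-|\hat q_k|)^2\wedge1\big]\le\eta$ for some $k$, then $t_{\rm mix}(\frac14,2)\ge c/\eta$.*

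*Proof.* Let $a$ be the median of $|\hat q_k|$ under $\nu$. By (4), $|\hat q_k|$ has a uniformly bounded density. Hence there is a constant $b\in(0,1)$ with $\nu(a<|\hat q_k|<a+b)\le\frac18$. Let $g$ equal $1$ for $|\hat q_k|\le a$, equal $0$ for $|\hat q_k|\ge a+b$, and be linear in $|\hat q_k|$ in between. Then $\nu(g)\le\frac58$.

Let $(X_t)$ be the stationary chain. Since $1-x^t\le t(1-x)$ on $[-1,1]$, the spectral theorem gives the Markov type inequality of [2]:
$$
\mathrm E\big(g(X_t)-g(X_0)\big)^2\le t\,\mathrm E\big(g(X_1)-g(X_0)\big)^2\le Ct\eta .
$$
The last bound uses (4) and the fact that a rejection does not move the state.

The law $\lambda=\nu(\,\cdot\mid|\hat q_k|\le a)$ satisfies $\lambda\le2\nu$ and $\lambda(g)=1$. Thus $\lambda P^t(g)\ge1-(2Ct\eta)^{1/2}$. This exceeds $\frac78$ when $t<c/\eta$, and then $\|\lambda P^t-\nu\|_{\rm TV}>\frac14$. ∎

The second lemma bounds the change of amplitude along a trajectory.

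**Lemma 3.2.** *Let $u^0,\dots,u^m$ be the positions in (Step 2), and set $I_k=h\sum_{j<m}|\widehat{f(u^j)}_k|$. Then $\sum_kI_k^2\le C(mh)^2$, and*
$$
\big||\hat q_k'|-|\hat q_k|\big|\le m|\sin\theta_k|\,e^{\kappa mh/\omega_k}\big(|\hat q_k|+|\hat p_k|+I_k\big).
$$

*Proof.* The first claim follows from Minkowski's inequality and $\|f\|\le C$. With $w_0=\frac12$ and $w_j=1$ for $j\ge1$, variation of constants gives
$$
\hat q^l_k=\cos(l\theta_k)\hat q_k+\sin(l\theta_k)\hat p_k-h\sum_{j<l}w_j\sin((l-j)\theta_k)\Big(\frac\kappa{\omega_k}\hat q^j_k+\widehat{f(u^j)}_k\Big).
$$
Put $Z_l=|\hat q_k|+|\hat p_k|+I_k+\frac{\kappa h}{\omega_k}\sum_{j<l}|\hat q_k^j|$. Then $|\hat q_k^l|\le Z_l$, so $Z_m\le e^{\kappa mh/\omega_k}Z_0$.

Now take $l=m$, and use $|\sin j\theta|\le j|\sin\theta|$ and $1-|\cos m\theta|\le|\sin m\theta|$. The change of amplitude is at most $m|\sin\theta_k|Z_m$, as claimed. ∎

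### 3.2 Cayley Splitting

A small step makes the lowest mode slow, and a large step makes the highest modes slow.

**Theorem 3.3.** *Under Assumption 2.1, consider the Cayley splitting with any tuning such that $\Delta t/2\le h\le\Delta t$ almost surely.*

*(a) If $\Delta t\le2$, then $\mathrm{cost}\ge c\,n^{1/2}$.*

*(b) If $mh\le T$ almost surely, then $t_{\rm mix}(\frac14,2)\ge c\,\Delta t^4n^2$.*

*Proof.* Write $D_k=(|\hat q'_k|-|\hat q_k|)^2\wedge1$, with $q\sim\mu$.

(a) Condition on $(h,m)$, and suppose that $m\le n^{1/2}$.

If $\Delta t\le n^{-1/2}$, then $mh\le1$, and $\sin\theta_1\le Cn^{-1/2}$ by (3). Lemma 3.2 gives $\mathrm E(D_1\mid h,m)\le Cm^2/n$.

If $\Delta t>n^{-1/2}$, consider the modes $k\ge n/2$. They satisfy $\sin\theta_k\le Cn^{-1/2}$ and $mh/\omega_k\le C$. The average of $I_k^2$ over them is at most $C(mh)^2/n\le C$. So the average of $\mathrm E(D_k\mid h,m)$ over these modes is at most $Cm^2/n$.

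For $m>n^{1/2}$ we use $D_k\le1$. After integrating over $(h,m)$, in both cases some $k$ satisfies
$$
\mathrm ED_k\le C\,\mathrm E\min(m^2/n,1)\le Cn^{-1/2}\,\mathrm E(m).
$$
Now apply Lemma 3.1.

(b) For $k=n-1$ we have $m\sin\theta_k\le C/(\Delta t^2n)$ and $I_k\le C$. Apply Lemmas 3.2 and 3.1. ∎

In particular, $h=\Delta s^{1/4}$ and $m=\lfloor T/h\rfloor$ require at least $cn$ iterations, and hence $cn^{5/4}$ steps.

### 3.3 Exact Splitting with a Constant Step

No constant step size avoids all the resonances of the finite difference spectrum.

**Proposition 3.4.** *Under Assumption 2.1, consider the exact splitting with $h$ deterministic and $mh\le T$ almost surely. Then $\mathrm{cost}\ge cn$.*

*Proof.* We first find $k$ with $\sin^2(h\omega_k)\le Ch/n$. Let $J=\lceil(1+\pi Sn/h)^{1/2}\rceil$. Since $h\le T$, we have $J\le C(n/h)^{1/2}$. If $J\ge n$, then $h\le C/n$ and $k=1$ works.

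Otherwise consider $h\omega_{n-j}=\frac{2hn}S\cos\frac{j\pi}{2n}$ for $1\le j\le J$. This sequence decreases in total by
$$
\frac{4hn}S\sin\frac{(J+1)\pi}{4n}\sin\frac{(J-1)\pi}{4n}\ge\frac{h(J^2-1)}{Sn}\ge\pi .
$$
Consecutive terms differ by at most $ChJ/n\le C(h/n)^{1/2}$. So some term lies within that distance of $\pi\mathbb Z$.

For this $k$, Lemma 3.2 gives $\mathrm ED_k\le C\,\mathrm E(m^2)h/n\le C\,\mathrm E(m)/n$. Lemma 3.1 finishes the proof. ∎

## 4. Mesh-Independent Mixing for Diffusion Bridges

**Theorem 4.1.** *Let Assumption 2.1 hold, and fix $T,K>0$ and $0<\delta\le\frac12$. Suppose that the tuning satisfies $\tau\ge\delta\tau_0$, where either*

*(i) the splitting is exact and $\tau_0$ is of type (J); or*

*(ii) the splitting is Cayley, $\tau_0$ is of type (J) or (R), and $\Delta t^2\le K\Delta s$.*

*Then there is $n_0$ such that, for each $\varepsilon>0$ and $M\ge1$, $t_{\rm mix}(\varepsilon,M)$ is bounded uniformly over $n\ge n_0$ and over these tunings.*

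The condition $\tau\ge\delta\tau_0$ admits a geometric number of steps, which is the discrete form of the randomized HMC in [5, §4.7]. The conclusion also holds for the chain started from $\mu$. Indeed, by (4), conditioning $\mu$ on $\|u\|\le R$ gives a warm start at distance at most $C/R^2$ from $\mu$.

The proof compares ten iterations of the algorithm with ten iterations in which the force is switched off. We use several iterations because any single one leaves some modes almost unrefreshed.

### 4.1 Uniform Absolute Continuity

For two families of measures of mass at most one, indexed by $n$ and the tuning, write $\lambda\lhd\lambda'$ if the following holds. For each $\varepsilon>0$ there is $\eta>0$, common to the whole family, such that $\lambda'(E)\le\eta$ implies $\lambda(E)\le\varepsilon$.

This relation is transitive. We use three further elementary facts.

- **(U1)** It is preserved when the same map or Markov kernel is applied to both measures. For kernels this follows from Markov's inequality.
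- **(U2)** It holds if $\lambda'\ge w\lambda$ and $1/w$ is tight under $\lambda$.
- **(U3)** For probability measures it holds if $\mathrm{KL}(\lambda\|\lambda')\le C$, because $\lambda(E)\log(1/\lambda'(E))\le\mathrm{KL}(\lambda\|\lambda')+\log2$.

Let $q^{(0)}\sim\mu$. Independently, draw $(h_i,m_i)\sim\tau_0$ and standard normal momenta $p^{(i)}$ for $1\le i\le10$. Let $q^{(1)},\dots,q^{(10)}$ be the states obtained by accepting every proposal. We define two laws:

- $\Gamma'$ is the law of $(q^{(0)},q^{(10)})$;
- $\Gamma$ is the law of $(X_0,X_{10})$ for the stationary Metropolized chain with tuning $\tau$.

### 4.2 Energy Errors

Over a bounded duration, the energy error stays bounded under mesh refinement, whether or not there are resonances.

**Lemma 4.2.** *Let $z=(q,p)$ be standard normal and $mh\le T$. For either splitting, $\mathrm E|\Delta H|\le C$.*

*Proof.* Let $\mathcal R$ be the orthogonal map (A), and write $(q',p')=\mathcal R^m(z+Y(z))$. Then $I+Y$ is a composition of $2m$ copies of (B), each conjugated by a power of $\mathcal R$.

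The Jacobian of each factor is $I+X_l$. Here $X_l$ is orthogonally conjugate to a strictly block triangular matrix with block $-\frac h2\nabla^2\Phi\,\Omega^{-1}$. Thus $\operatorname{tr}X_l=0$ and $\|X_l\|_{\rm HS}\le Ch$. The trace of a product of two or more matrices is bounded by the product of their Hilbert–Schmidt norms. Expanding $\prod_l(I+X_l)$ therefore gives
$$
\|DY\|_{\rm HS}+|\operatorname{tr}DY|\le C .
$$

Let $Y_l$ be the displacement after $l$ factors. The next factor evaluates the force at a point within $\|Y_l\|/\omega_1$ of the force-free position $\bar u^l$, which has law $\mu$. Hence
$$
\|Y_{l+1}\|\le(1+Ch)\|Y_l\|+Ch(1+\|\bar u^l\|).
$$
It follows that $\mathrm E\|Y\|^2+\mathrm E\|u'\|^2\le C$.

Finally,
$$
\Delta H=\big(\langle z,Y\rangle-\operatorname{tr}DY\big)+\operatorname{tr}DY+\tfrac12\|Y\|^2+\Phi(u')-\Phi(u).
$$
By Gaussian integration by parts, the first term has second moment $\mathrm E\|Y\|^2+\mathrm E\operatorname{tr}((DY)^2)\le C$. The other terms are bounded in mean by the estimates above. ∎

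This allows us to remove the Metropolis step.

**Lemma 4.3.** $\Gamma'\lhd\Gamma$.

*Proof.* Let $Q$ be the proposal kernel for the tuning $\tau_0$. By Lemma 4.2 and (4), $1/\alpha$ is tight when the current state has law $\nu$. The Metropolized kernel preserves $\nu$, so for every $a>0$,
$$
\nu Q(E)\le\mathrm P(\alpha<a)+\nu(E)/a .
$$
Thus $\nu Q\lhd\nu$. Also $\mu\lhd\nu$ by (4) and (U2).

By induction and (U1), the law of each $q^{(i)}$ is $\lhd\nu$. By (U1) again, the acceptance probabilities $\alpha_1,\dots,\alpha_{10}$ along this path have tight reciprocals. Keeping only the paths on which all ten proposals come from $\tau_0$ and are accepted, we get
$$
\Gamma(E)\ge\delta^{10}\,\mathrm E\Big[\frac{d\nu}{d\mu}(q^{(0)})\,\alpha_1\cdots\alpha_{10}\,\mathbf 1_E(q^{(0)},q^{(10)})\Big].
$$
The weight has a tight reciprocal, so (U2) and (U1) apply. ∎

### 4.3 Avoiding Simultaneous Resonances

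If $\nabla\Phi(u)$ is replaced by $\kappa u$, then $q^{(10)}$ becomes
$$
\Lambda(x)=\rho\,q^{(0)}+\sum_{i=1}^{10}c_i\,p^{(i)},\qquad x=(p^{(1)},\dots,p^{(10)}).
$$
Here $\rho$ and the $c_i$ are diagonal and depend only on the ten pairs $(h_i,m_i)$. Put $\sigma=(\sum_ic_i^2)^{1/2}$.

If the force is removed altogether, denote the resulting state by $\bar q$ and the corresponding operators by $\bar\rho,\bar\sigma$. Then
$$
\bar\rho_k=\prod_i\cos\big(m_i\theta_k(h_i)\big),\qquad
\bar\sigma_k^2=1-\bar\rho_k^2\ge\max_i\sin^2\big(m_i\theta_k(h_i)\big). \tag{5}
$$
On mode $k$, the linear version of (B) differs from the identity by $\kappa h/(2\omega_k)$ in norm. Since the total duration is at most $10T$,
$$
|\rho_k-\bar\rho_k|+|\sigma_k-\bar\sigma_k|\le C/k. \tag{6}
$$

The next lemma is the only place where (i) and (ii) are distinguished.

**Lemma 4.4.** *There are constants $a>0$ and $n_0$ such that, for $n\ge n_0$, the event*
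$$
\mathcal G=\{\min(\sigma_k,\bar\sigma_k)\ge ak^{-1/8}\text{ for all }k\}
$$
*has probability at least $\frac34$, and $\mathrm P(\bar\sigma_k\ge a)\ge\frac12$ for each $k$.*

*Proof.* We claim that for each $k$ and $\eta>0$, with $(h,m)\sim\tau_0$, one of the following holds.

- (α) $\mathrm P(|\sin m\theta_k|\le\eta)\le C\eta$.
- (β) The type is (R), and some integer $b\ge2$ divides every $m\le m_*$ with $|\sin m\theta_k|\le\eta$.

In case (i), $\partial_h\theta_k=\omega_k\ge2/S$. In case (ii), (3) gives
$$
\partial_h\theta_k=\big(\omega_k^{-1}+h^2\omega_k/4\big)^{-1}\ge2/(S+K).
$$

*Type (J).* Condition on $m$. The derivative $\partial_h\theta_k$ varies by a factor of at most four over the range of $h$. So $m\theta_k$ has a density at most $4/\ell$ on an interval of length $\ell\ge c\delta T$. This gives (α).

*Type (R).* Put $y=\theta_k/\pi$. Since $\sin\theta_k=h\,\partial_h\theta_k\ge ch$, we have $\operatorname{dist}(y,\mathbb Z)\ge c/m_*$. The inequality $|\sin m\theta_k|\le\eta$ implies $\operatorname{dist}(my,\mathbb Z)\le\eta$. By Dirichlet's approximation theorem, there are coprime integers $l,b$ with
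$$
1\le b\le4m_*,\qquad|y-l/b|\le1/(4m_*b).
$$
If $b=1$, then $\operatorname{dist}(my,\mathbb Z)=m\operatorname{dist}(y,\mathbb Z)\ge cm/m_*$, which gives (α).

If $b\ge2$, the inequality implies $\operatorname{dist}(ml,b\mathbb Z)\le\eta b+\frac14$. When $\eta b<\frac12$ this forces $b\mid m$, which is (β). Otherwise it confines $m$ to at most $2\eta b+\frac32\le5\eta b$ residue classes modulo $b$. Each class has probability at most $1/b+1/m_*\le5/b$, so (α) holds. The claim is proved.

*Bounds on $\bar\sigma$.* Take $\eta=a_0k^{-1/8}$ and use (5). For a mode satisfying (α),
$$
\mathrm P(\bar\sigma_k\le\eta)\le(Ca_0)^{10}k^{-5/4},
$$
which is summable in $k$. If any mode satisfying (β) has $\bar\sigma_k\le\eta$, then $m_1,\dots,m_{10}$ have a common divisor $b\ge2$. That event has probability at most $\sum_{b\ge2}b^{-10}<\frac1{100}$.

Hence, for small $a_0$, with probability at least $\frac78$ we have $\bar\sigma_k\ge a_0k^{-1/8}$ for all $k$. The claim with $\eta=a_0$ also gives $\mathrm P(\bar\sigma_k\le a_0)\le\frac12$.

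*Bounds on $\sigma$.* On the event just described, (6) gives $\sigma_k\ge\frac12a_0k^{-1/8}$ for all $k$ beyond a constant $k_0$. For $k\le k_0$ we use $\sigma_k\ge|c_{10,k}|$. It suffices to find $a_1>0$ and $n_0$ such that
$$
\mathrm P(|c_{10,k}|\le a_1)\le1/(8k_0)\qquad\text{for }k\le k_0,\ n\ge n_0 .
$$
If there were none, this would fail for a fixed $k$ along a sequence with $n\to\infty$ and $a_1\to0$. We may assume that $\Delta t$ converges. Note that $\omega_k\to\omega=k\pi/S$, and put $\tilde\omega=(\omega^2+\kappa)^{1/2}$.

Suppose that $\Delta t\to0$. Convergence of the splitting for a single oscillator gives $c_{10,k}=(\omega/\tilde\omega)\sin(\tilde\omega mh)+o(1)$, uniformly. The duration $mh$ has a bounded density for type (J), and is asymptotically uniform on $[0,T]$ for type (R). So the probability tends to zero.

Suppose that $\Delta t$ has a positive limit. Then we are in case (i), and $m$ is bounded. For each $m$, $c_{10,k}$ converges to an entire function of $h/\Delta t$ with nonzero derivative at the origin. This function has finitely many zeros in $[1-\delta,1]$, so again the probability tends to zero.

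Both cases give a contradiction. Take $a=\min(a_0/2,a_1)$. ∎

### 4.4 The Nonlinear Force as a Shift of the Momenta

On $\mathcal G$, dividing by $\sigma$ loses one eighth of a derivative. The force is regular enough to absorb this loss. Write $|v|_*=\|\Omega^{1/4}v\|$.

**Lemma 4.5.** *For all $u$, $\ |f(u)|_*+\|\Omega^{1/4}Df(u)\,\Omega^{-1}\|_{\rm HS}\le C(1+|u|_*)$.*

*Proof.* We have $(-L)^{1/4}=c\int_0^\infty(I-e^{tL})\,t^{-5/4}dt$. The scalar matrix $e^{tL}$ is symmetric, with nonnegative entries and row sums at most one. Hence
$$
|v|_*^2=\sum_{i<j}J_{ij}|v_i-v_j|^2+\sum_iJ_i|v_i|^2
$$
with nonnegative weights. It follows that, for a bounded Lipschitz vector- or matrix-valued function $g$,
$$
|g(u+\psi)\,v|_*\le C|v|_*+C\max_i|v_i|\;|u+\psi|_* . \tag{7}
$$
By summation by parts, the coefficients of $\psi$ and of the constant function $\mathbf 1$ are $O(1/k)$. Thus $|\psi|_*+|\mathbf 1|_*\le C$.

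Taking $g=\nabla G_0$ and $v=\mathbf 1$ in (7) bounds $|f(u)|_*$. Taking $g=\nabla^2G_0$, and $v$ equal to $e_k/\omega_k$ times a coordinate vector, gives the bound $Ck^{-3/4}(1+|u|_*)$. This is square summable in $k$, which proves the Hilbert–Schmidt estimate. ∎

Let $\gamma$ be the standard normal law on $\mathcal H^{10}$, and set $N(x)=\|\Omega^{-3/4}x\|$. Then $N(x)\le C\|x\|$ and $\mathrm E_\gamma N^2\le C$.

The next lemma does not require the shift to be small or injective, which is why Theorem 4.1 allows any duration. Its factorization into a small part and a finite-dimensional part follows Ramer [18]; see also [21]. A related surjectivity argument proves irreducibility of finite-dimensional HMC in [9].

**Lemma 4.6.** *Fix $C_0$. Uniformly over $n$ and over all $C^1$ maps $\mathcal V:\mathcal H^{10}\to\mathcal H^{10}$ with*
$$
\|\mathcal V\|\le C_0(1+N)^{1/2},\qquad\|\Omega^{1/8}\mathcal V\|+\|\Omega^{1/8}D\mathcal V\|_{\rm HS}\le C_0(1+N), \tag{8}
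$$
*we have $\gamma\lhd(I+\mathcal V)_\#\gamma$, where $\#$ denotes the push-forward.*

*Proof.* Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$ put $\mathcal V_R=\chi(N/R)\mathcal V$. Then
$$
\|\Omega^{1/8}\mathcal V_R\|+\|\Omega^{1/8}D\mathcal V_R\|_{\rm HS}\le C_R .
$$
Split $\mathcal V_R=\mathcal V_{\rm lo}+\mathcal V_{\rm hi}$ into its components on the modes $k\le k_1$ and $k>k_1$. We can choose $k_1$, independently of $n$, so that $\|\mathcal V_{\rm hi}\|\le\frac13$ and $\|D\mathcal V_{\rm hi}\|_{\rm HS}\le\frac13$.

*High modes.* The map $F_1=I+\mathcal V_{\rm hi}$ is a diffeomorphism. Its inverse is $I+U$, where $\|U\|\le\frac13$ and $\|DU\|_{\rm HS}\le\frac12$. A change of variables and Gaussian integration by parts give
$$
\mathrm{KL}(\gamma\|F_{1\#}\gamma)=\mathrm{KL}((I+U)_\#\gamma\|\gamma)
=\mathrm E_\gamma\Big[\tfrac12\|U\|^2+\operatorname{tr}DU-\log\det(I+DU)\Big]\le1 .
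$$
Here we used $|\operatorname{tr}X-\log\det(I+X)|\le\|X\|_{\rm HS}^2$ for $\|X\|_{\rm HS}\le\frac12$. By (U3), $\gamma\lhd F_{1\#}\gamma$.

*Low modes.* We have $I+\mathcal V_R=F_2\circ F_1$, where $F_2=I+\mathcal V_{\rm lo}\circ F_1^{-1}$. The map $F_2$ changes only the $r\le10dk_1$ low coordinates. It moves points by at most $b$ and is $\ell$-Lipschitz, with $b$ and $\ell$ independent of $n$.

Fix the high coordinates. By Brouwer's theorem, $F_2$ maps $\mathbb R^r$ onto itself. So every Borel set $E\subset\mathbb R^r$ equals $F_2(F_2^{-1}E)$, and
$$
\operatorname{Leb}(E)\le\ell^r\operatorname{Leb}(F_2^{-1}E).
$$
If $E$ lies in the centered ball of radius $\varrho$, its preimage lies in the centered ball of radius $\varrho+b$. Comparing Gaussian densities and integrating over the high coordinates, we find for every Borel set $E\subset\mathcal H^{10}$ and every $\varrho>0$ that
$$
\gamma(E)\le r/\varrho^2+\ell^re^{(\varrho+b)^2/2}\,F_{2\#}\gamma(E).
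$$
With (U1), this gives, for each fixed $R$,
$$
\gamma\lhd F_{2\#}\gamma\lhd F_{2\#}F_{1\#}\gamma=(I+\mathcal V_R)_\#\gamma . \tag{9}
$$

*Removing the cutoff.* Let $\mathcal B=\{N\le R/2\}$, so that $\gamma(\mathcal B^c)\le C/R^2$. If $R$ is large and $N(x)>R$, the first bound in (8) gives
$$
N(x+\mathcal V_R(x))\ge N(x)-CC_0(1+N(x))^{1/2}>R/2 .
$$
Hence $\mathcal V_R=\mathcal V$ on the preimage of $\mathcal B$ under $I+\mathcal V_R$, and
$$
(I+\mathcal V_R)_\#\gamma(E\cap\mathcal B)\le(I+\mathcal V)_\#\gamma(E).
$$
Given $\varepsilon$, choose $R$ so large that $\gamma(\mathcal B^c)\le\varepsilon/2$, and apply (9) to $E\cap\mathcal B$. ∎

We can now switch off the force. Define $\bar\Gamma(E)=\mathrm P\big(\{(q^{(0)},\bar q)\in E\}\cap\mathcal G\big)$.

**Lemma 4.7.** $\bar\Gamma\lhd\Gamma'$.

*Proof.* Fix $A>0$. Condition on $q^{(0)}$ and on the pairs $(h_i,m_i)$. Call these data *good* if $\mathcal G$ holds and $|u^{(0)}|_*\le A$. We first work uniformly over good data, and let constants depend on $A$.

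*The linear force.* The conditional law of $\bar q$ is $\mathcal N(\bar\rho q^{(0)},\bar\sigma^2)$, and $\Lambda_\#\gamma=\mathcal N(\rho q^{(0)},\sigma^2)$. We have $y-1-\log y\le(y^{1/2}-y^{-1/2})^2$ for $y>0$. With (6) and the definition of $\mathcal G$, this bounds the relative entropy of the first law with respect to the second by
$$
\frac12\sum_k\Big[d\Big(\frac{\bar\sigma_k}{\sigma_k}-\frac{\sigma_k}{\bar\sigma_k}\Big)^2+\frac{(\rho_k-\bar\rho_k)^2}{\sigma_k^2}|\hat q^{(0)}_k|^2\Big]
\le C\sum_kk^{-7/4}\big(1+|\hat q^{(0)}_k|^2\big)\le C .
$$
The last step uses $|u^{(0)}|_*^2=\sum_k\omega_k^{-3/2}|\hat q_k^{(0)}|^2$. By (U3), $\operatorname{Law}(\bar q)\lhd\Lambda_\#\gamma$.

*The nonlinear force.* Let $j$ index the applications of (B) in all ten trajectories. Let $u^j=u^j(x)$ be the position and $t_j$ the half step at the $j$th application, so that $\sum_jt_j\le10T$. Variation of constants around the linear scheme gives
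$$
q^{(10)}=\Lambda(x)+\mathcal W(x),\qquad\mathcal W=\sum_jt_jB_jf(u^j),\qquad
\Omega u^j=\Lambda_j+\sum_{l<j}t_lB_{jl}f(u^l).
$$
Here $B_j$ and $B_{jl}$ are diagonal with norms at most $C$. Each $\Lambda_j$ is a linear combination of $q^{(0)}$ and the $p^{(i)}$ with diagonal coefficients of norm at most $C$.

Since $f$ is bounded, $\|\mathcal W\|\le C$ and $|u^j|_*\le C(1+N(x))$. Since $Df$ is bounded, Gronwall's inequality gives $\|D_x(\Omega u^j)\|\le C$. Lemma 4.5 and the chain rule now yield
$$
|\mathcal W|_*+\|\Omega^{1/4}D\mathcal W\|_{\rm HS}\le C(1+N),\qquad
\|\Omega^{1/8}\mathcal W\|^2\le\|\mathcal W\|\,|\mathcal W|_*\le C(1+N).
$$

Define $\mathcal V=(c_i\sigma^{-2}\mathcal W)_{i=1}^{10}$. Then $q^{(10)}=\Lambda(x+\mathcal V(x))$. The map $w\mapsto(c_i\sigma^{-1}w)_i$ is an isometry that commutes with $\Omega$, and $\sigma_k^{-1}\le C\omega_k^{1/8}$ on $\mathcal G$. So $\mathcal V$ satisfies (8). By Lemma 4.6 and (U1),
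$$
\operatorname{Law}(\bar q)\lhd\Lambda_\#\gamma\lhd\operatorname{Law}(q^{(10)}), \tag{10}
$$
uniformly over good data.

*Integrating over the data.* Given $\varepsilon$, choose $A$ with $\mu(|u|_*>A)\le\varepsilon$. This is possible because $\mathrm E_\mu|u|_*^2\le C$. Let $\eta$ correspond to $\varepsilon$ in (10).

Suppose that $\Gamma'(E)\le\varepsilon\eta$. By Markov's inequality, the conditional probability that $(q^{(0)},q^{(10)})\in E$ exceeds $\eta$ only on a set of data of probability at most $\varepsilon$. Therefore $\bar\Gamma(E)\le3\varepsilon$. ∎

### 4.5 Proof of Theorem 4.1

Let $n\ge n_0$, and let $g:\mathcal H\to[0,1]$ be measurable. Expand $g$ in the orthonormal Hermite basis of $L^2(\mu)$, with coefficients $g_\beta$.

Given the pairs $(h_i,m_i)$, the vectors $q^{(0)}$ and $\bar q$ are jointly Gaussian and standard normal, with diagonal correlation $\bar\rho$. By Lemma 4.4 and the inequality $1-|\bar\rho_k|\ge\bar\sigma_k^2/2$,
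$$
\mathrm E\big[\mathbf 1_{\mathcal G}(1-|\bar\rho_k|)\big]\ge a^2/8\qquad\text{for every }k .
$$
If a multi-index $\beta$ involves mode $k$, then $\bar\rho^{\,\beta}\le|\bar\rho_k|$. Mehler's formula and (4) therefore give
$$
\frac12\int(g(q)-g(q'))^2\,d\bar\Gamma=\sum_{\beta\ne0}g_\beta^2\,\mathrm E\big[\mathbf 1_{\mathcal G}(1-\bar\rho^{\,\beta})\big]
\ge\frac{a^2}8\operatorname{Var}_\mu g\ge c\operatorname{Var}_\nu g .
$$
On the other hand, reversibility gives
$$
\frac12\int(g(q)-g(q'))^2\,d\Gamma=\|g\|_{L^2(\nu)}^2-\|P^5g\|_{L^2(\nu)}^2 .
$$

Lemmas 4.3 and 4.7 show that $\bar\Gamma\lhd\Gamma$. The integrand is at most one, so a small integral under $\Gamma$ forces a small integral under $\bar\Gamma$. Thus there is $\eta=\eta(\varepsilon,M)>0$, independent of $n$, of the tuning and of $g$, such that
$$
\|g\|_{L^2(\nu)}^2-\|P^5g\|_{L^2(\nu)}^2\le\eta\quad\Longrightarrow\quad\operatorname{Var}_\nu g\le\varepsilon^2/M. \tag{11}
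$$
This is a uniform weak Poincaré inequality in the sense of [1, 19].

For a Borel set $E$, put $g_t=P^{5t}\mathbf 1_E$. The decrements $\|g_t\|^2_{L^2(\nu)}-\|g_{t+1}\|^2_{L^2(\nu)}$ are nonnegative and sum to at most one. So (11) applies to some $g_t$ with $t\le t_*=\lceil1/\eta\rceil$. The variance does not increase under $P$. For $\lambda\le M\nu$, the Cauchy–Schwarz inequality now gives
$$
|\lambda P^{5t_*}(E)-\nu(E)|\le\big(M\operatorname{Var}_\nu g_{t_*}\big)^{1/2}\le\varepsilon .
$$
Hence $t_{\rm mix}(\varepsilon,M)\le5t_*$. ∎

## 5. Conclusion

Under Assumption 2.1, the best warm-start cost of Cayley-based HMC with a constant or jittered step is of order $\Delta s^{-1/2}$. Its slow modes sit near the eigenvalue $-1$ for all comparable step sizes, so jitter cannot release them. The slow modes of the exact splitting move when the step size changes, and jitter removes the mesh dependence. As $\Delta s\to0$ at bounded duration, the recommendation of [5] is therefore confirmed for HMC with a constant step and reversed for HMC with a jittered step.

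These results have the following limits.

- The constant in Theorem 4.1 is not explicit and may grow quickly with $T$. It does not rank the two methods on a given coarse grid, such as the one in [5, §4.8].
- The results concern sampling. They do not affect the stability advantage of the Cayley splitting over long Hamiltonian trajectories.
- The upper bounds do not cover deterministic initial paths.
- The lower bounds do not cover state-dependent tunings, partial momentum refreshment, or step sizes spread over many scales.
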